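\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exe}{Example}
\newtheorem{prf}{Proof of Theorem}

\title{Unfalsifiable Structural Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Knowing the structural equations of a causal model can narrow its counterfactual bounds, but it can also make the model incompatible with the data. We ask whether equations that are compatible with \emph{all} data can identify counterfactuals, and which values they can give them. We consider categorical models without confounders, whose exogenous distributions are unknown. For Boolean variables we characterise the equations that identify a given twin-network query, and prove that they all return the same value: the one obtained when the responses of a variable to different states of its parents are independent. Uniqueness fails as soon as one variable with an endogenous parent has three states. It also fails under any positive tolerance: for every odds ratio, there is an equation that is compatible with all data and always confines the probability of necessity and sufficiency to within $\varepsilon$ of the value that this odds ratio prescribes. Enforcing either Tian--Pearl bound in this way takes exactly $\lceil\log_2(1/\varepsilon)\rceil$ exogenous variables, whereas any finite positive odds ratio other than one takes $\Omega(\varepsilon^{-1/6})$.
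\end{abstract}

\section{Introduction}\label{sec:intro}
In a \emph{partially specified} structural causal model (PSCM), the structural equations (SEs) are given and the distributions of the exogenous variables are not. Zaffalon, Antonucci and Caba\~nas \cite{cem} bound counterfactuals in such a model by sampling, with their causal EM algorithm, the exogenous distributions that reproduce the data. When there is at least one, the data are called \emph{$M$-compatible}.

Their analysis of compatibility \cite[Sect.~5]{cem} suggests a trade-off. A \emph{conservative} SE, which allows every deterministic relation between a variable and its parents, is compatible with any data, and it gives the widest bounds. Excluding some relations can narrow the bounds, but then some data contradict the model. Monotonicity is the classical instance. It identifies the probability of necessity and sufficiency (PNS) of an unconfounded treatment \cite{pearl99}, and a negative average effect refutes it.

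Is the trade-off unavoidable? Call an SE \emph{unfalsifiable} if it is compatible with all data. With one exogenous parent, such an SE has to allow all the relations and is therefore uninformative. With several, the way in which it combines their independent values may constrain counterfactuals without constraining observations. In this paper we ask what can be learnt from such SEs.

Three lines of work come close to this question. The first computes bounds, either for given SEs \cite{cem,journal} or from the graph alone \cite{balke,tian,zhang,duarte,bellot}. The second selects a counterfactual distribution for each observational one, for instance by the Gumbel-max construction \cite{oberst} or by a freely chosen coupling \cite{delara}. There the equations or the joint law of the noise are tailored to the observed probabilities, and the arbitrariness of the outcome is a well-known objection to counterfactuals \cite{dawid}. In a PSCM, by contrast, one equation must serve for all data, and nothing but independence is assumed of the noise. The third line is the closest. Galhotra and Halpern \cite{galhotra} assume that the responses of a variable to different states of its parents are independent, and show that counterfactuals then have unique values; Beckers \cite{beckers} uses a similar assumption. This provides one unfalsifiable model that identifies everything. We know of no earlier result on whether there are others.

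We prove that for Boolean variables there are essentially no others. If an unfalsifiable model without confounders identifies a twin-network query, even just on a set of data of positive measure, then the query takes the Galhotra--Halpern value. This holds for any number of exogenous variables, of any cardinalities, and comes with a complete criterion for identifiability. The restriction to Boolean variables is sharp: we give an unfalsifiable ternary SE that identifies all counterfactuals while its responses are dependent.

One might expect that an almost identified PNS must then be close to the independent value. This is false. Any point of the conservative interval can be selected with arbitrary precision, by an unfalsifiable SE that is equally precise on all other data. We also bound the number of exogenous variables that this requires.

The paper is organised as follows. Sect.~\ref{sec:background} fixes the notation. Sect.~\ref{sec:boolean} characterises identifiability in Boolean models, and Sect.~\ref{sec:three} treats larger state spaces. Sect.~\ref{sec:approx} deals with approximate identifiability and Sect.~\ref{sec:cost} with its cost. Conclusions are in Sect.~\ref{sec:conc} and proofs in Appendix~\ref{sec:app}.

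\section{Structural Causal Models}\label{sec:background}
All variables take finitely many values. A PSCM $M$ consists of endogenous variables $\bm{X}$, each with at least two states, mutually independent exogenous variables $\bm{U}$, an acyclic graph, and an SE $f_Y$ for each $Y\in\bm{X}$. We assume throughout that $M$ is \emph{unconfounded}: every exogenous variable has exactly one child. The set $\bm{U}_Y$ of exogenous parents of $Y$ may have any size. In the notation of \cite{cem}, $|\bm{X}^{(c)}|=1$ while $|\bm{U}^{(c)}|$ is arbitrary.

For each joint state $j$ of the endogenous parents of $Y$, we call $Y_j:=f_Y(j,\bm{U}_Y)$ a \emph{response} of $Y$. A value of the vector $(Y_j)_j$ is a \emph{mechanism}. A response \emph{depends on} $U$ if changing $U$ alone can change its value. A \emph{world} is the copy of the model produced by a, possibly empty, intervention. All worlds share their exogenous variables, so the mechanisms determine every endogenous variable in every world.

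Let $\theta:=\{P(U)\}_{U\in\bm{U}}$ collect the exogenous probability mass functions (PMFs), and let $\theta_Y$ be the part that concerns $\bm{U}_Y$. The parameter $\theta$ ranges over a product of simplices $\Theta$. It induces for each $Y$ the conditional probability table $F_Y(\theta_Y):=\{P(Y_j)\}_j$. We write $F:=(F_Y)_{Y\in\bm{X}}$, and denote by $\mathcal{T}$ the polytope of all collections of tables for the endogenous graph. The data are summarised by a point $T\in\mathcal{T}$. They are $M$-compatible when $\mathcal{K}(T):=F^{-1}(T)$ is not empty.

We say that $f_Y$ is \emph{unfalsifiable} if $F_Y$ attains every table, and that $M$ is unfalsifiable if all its SEs are. The graph may still be tested through its independencies, but the SEs add no further test. A query is \emph{identifiable at} $T$ if it is constant on $\mathcal{K}(T)$. It is \emph{identifiable} if this holds at every strictly positive $T$. Null subsets of $\mathcal{T}$ are meant in the sense of Lebesgue measure.

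\begin{exe}\label{ex:basic}
Consider Boolean variables $X\to Y$. Put $p:=P(Y_0=1)$, $q:=P(Y_1=1)$ and $\pi_{ab}:=P(Y_0=a,Y_1=b)$. The table of $Y$ is $(p,q)$, and the PNS is $\pi_{01}$. The conservative SE is unfalsifiable \cite[Thm.~3]{cem} and gives the sharp bounds \cite{tian}
\begin{equation}\label{eq:tp}
\max\{0,q-p\}\le\pi_{01}\le\min\{q,1-p\}\,.
\end{equation}
This interval has length $\min\{p,1-p,q,1-q\}$. Every unfalsifiable SE with a single exogenous parent gives the same interval, since each deterministic table needs its own mechanism. With two Boolean exogenous parents we can instead set $Y_0:=U_0$ and $Y_1:=U_1$. This SE is unfalsifiable and yields $\pi_{01}=(1-p)q$.
\end{exe}

The last construction works for any graph: let each response be equal to an exogenous variable of its own. We call the result the \emph{independent-response model}. Its counterfactual probabilities are those of \cite{galhotra}.

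\section{Identifiability in Boolean Models}\label{sec:boolean}
In the independent-response model, distinct responses have no exogenous variable in common. Our first result shows that an unfalsifiable Boolean SE has no other way to identify their joint distribution.

\begin{thm}\label{th:pair}
Let $M$ be unfalsifiable, and let $Y_j$ and $Y_l$, with $j\neq l$, be responses of a Boolean variable. The following are equivalent:
\begin{enumerate}
\item[(i)] $P(Y_j=1,Y_l=1)$ is identifiable on a non-null subset of $\mathcal{T}$;
\item[(ii)] $Y_j$ and $Y_l$ depend on disjoint sets of exogenous variables;
\item[(iii)] $Y_j$ and $Y_l$ are independent for every $\theta\in\Theta$.
\end{enumerate}
\end{thm}

Condition (i) allows the identified value to be any function of the whole table, including the entries for the other states of the parents. The proof is algebraic. Identifiability bounds the dimension of a variety, and unfalsifiability then forces the polynomial of one joint probability to be divisible by those of its two marginals.

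We now turn to whole networks, and to two kinds of queries. A \emph{twin query} is the probability of an event that concerns at most two worlds. PNS is an example. So are the probability of necessity and that of sufficiency, up to an observable denominator. A \emph{distributional query} is the joint PMF of a list of endogenous variables, taken from any number of worlds. The \emph{events} of a query are its defining event in the first case, and all the events about the listed variables in the second.

Say that a query \emph{exposes} two distinct responses $Y_j$ and $Y_l$ of a Boolean variable if the mechanisms of the other endogenous variables can be fixed so that the indicator of one of its events becomes
\begin{equation}\label{eq:exposed}
c_0+c_1Y_j+c_2Y_l+c_3Y_jY_l\,,\qquad c_3\neq0\,,
\end{equation}
as a function of the mechanism of $Y$. This notion makes no reference to the SEs.

\begin{thm}\label{th:network}
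Let $M$ be unfalsifiable, and let every variable with an endogenous parent be Boolean. A twin or distributional query is identifiable on a non-null subset of $\mathcal{T}$ if and only if, in each pair that it exposes, the two responses depend on disjoint sets of exogenous variables. In that case it is identifiable at every $T\in\mathcal{T}$, and takes the same value as in the independent-response model.
\end{thm}

Thus a query of either kind is unidentifiable for almost all data, or else its value can be found without looking at the SEs.

\begin{exe}\label{ex:study}
Take the study of 700 patients in \cite[Tab.~1]{cem}, where gender $Z$ affects treatment $X$ and both affect recovery $Y$. We have $P(Z=0)=470/700$. The recovery rates without and with treatment are $114/116$ and $313/354$ for $Z=0$, and $13/120$ and $1/110$ for $Z=1$. The conservative interval for the PNS is approximately $[0,0.0146]$. By Thm.~\ref{th:network}, every unfalsifiable PSCM on this graph that identifies the PNS returns
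\[
\frac{470}{700}\cdot\frac{2}{116}\cdot\frac{313}{354}+\frac{230}{700}\cdot\frac{107}{120}\cdot\frac{1}{110}\simeq0.0129\,.
\]
An expert whose SEs identify the PNS and return another number has made a testable assumption.
\end{exe}

\section{The Limits of Uniqueness}\label{sec:three}
Nothing in the notion of unfalsifiability refers to the number of states. Yet uniqueness depends on it.

\begin{exe}\label{ex:ternary}
Let $X$ be Boolean and let its child $Y$ have states $a,b,c$. Give $Y$ a ternary exogenous parent $V$ and two Boolean ones, $A$ and $B$. Set $Y_0:=V$ and define $Y_1$ as in Tab.~\ref{tab:ternary}. Under treatment, $A$ and $B$ trigger two competing outcomes, and a tie is broken by the outcome that would have occurred without treatment.

This SE is unfalsifiable, and every positive table determines the PMFs of $A$, $B$ and $V$. For the uniform table we obtain
\[
P(Y_0=a,Y_1=a)=\frac{4-\sqrt7}{9}\simeq0.150\,,
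\]
whereas independent responses give $1/9\simeq0.111$. These claims are verified in the proof of Thm.~\ref{th:three}.
\end{exe}

\begin{table}[htp]
\centering
\begin{tabular}{ccl}
\toprule
$A$&$B$&$Y_1$\\
\midrule
0&0&$c$\\
1&0&$a$\\
0&1&$b$\\
1&1&$a$ if $V=a$, and $b$ otherwise\\
\bottomrule
\end{tabular}
\caption{The response to treatment in Ex.~\ref{ex:ternary}.}\label{tab:ternary}
\end{table}

\begin{thm}\label{th:three}
Fix an endogenous graph and its state spaces. Suppose that some $Y$ with an endogenous parent has at least three states. Then there is an unfalsifiable PSCM that identifies all counterfactual probabilities, and in which two responses of $Y$ are dependent at every strictly positive $T$.
\end{thm}

Combining this with Thm.~\ref{th:network}, applied to distributional queries, gives a dichotomy.

\begin{cor}\label{cor:dichotomy}
For a given endogenous graph and state spaces, the unfalsifiable PSCMs that identify all counterfactual probabilities agree on their values if and only if every variable with an endogenous parent is Boolean.
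\end{cor}

\section{Approximate Identifiability}\label{sec:approx}
In applications a very short interval is as useful as a point. We now show that Thm.~\ref{th:pair} has no approximate counterpart that is uniform in the SE. We work in the setup of Ex.~\ref{ex:basic}.

A \emph{rule} is a function $R(p,q)$ that selects a point of the interval in Eq.~\eqref{eq:tp}. An SE \emph{enforces $R$ within $\varepsilon$} if
\begin{equation}\label{eq:enforce}
|\pi_{01}-R(p,q)|\le\varepsilon\qquad\text{for every }\theta\in\Theta\,.
\end{equation}
Its PNS interval then has length at most $2\varepsilon$, whatever the data.

Each increasing bijection $\psi$ of $[0,1]$ defines a rule, by requiring that $P(Y_1=1|Y_0=1)=\psi(t)$ when $P(Y_1=1|Y_0=0)=t$. Explicitly,
\begin{equation}\label{eq:rule}
R_\psi(p,q):=(1-p)t\,,\qquad\text{where $t\in[0,1]$ solves }(1-p)t+p\,\psi(t)=q\,.
\end{equation}
The choice $\psi(t)=\lambda t/(1-t+\lambda t)$, with $0<\lambda<\infty$, fixes the odds ratio of the two responses:
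\begin{equation}\label{eq:odds}
\pi_{00}\pi_{11}=\lambda\,\pi_{01}\pi_{10}\,.
\end{equation}
This is Plackett's family \cite{plackett}, and we denote its rules by $R_\lambda$. Independence is $R_1$. As $\lambda$ varies, $R_\lambda$ moves continuously from the upper bound in Eq.~\eqref{eq:tp}, denoted by $R_0$, to the lower one, $R_\infty$.

By Thm.~\ref{th:pair}, the only rule that an unfalsifiable SE can enforce with $\varepsilon=0$ is $R_1$. For positive $\varepsilon$ the situation is quite different.

\begin{thm}\label{th:flexible}
For every increasing Lipschitz bijection $\psi$ of $[0,1]$ and every $\varepsilon\in(0,1/4)$, there is an unfalsifiable SE that enforces $R_\psi$ within $\varepsilon$. Its exogenous parents are Boolean and enter only through their sum. Their number is at most $\exp(C\varepsilon^{-1}\log\varepsilon^{-1})$, where $C$ depends only on $\psi$.
\end{thm}

The difficulty is that Eq.~\eqref{eq:enforce} must hold for all exogenous PMFs. We cannot rely on a fair coin, nor on two coins having the same bias. Instead we let $Y_0$ switch when the sum crosses a threshold. On the two sides of the threshold, $Y_1$ follows patterns of zeros and ones with densities $t$ and $\psi(t)$, where $t$ changes slowly with the logarithm of the distance from the threshold. If the sum has small variance, one response is almost constant and all rules nearly agree. If it has large variance, its distance from the threshold is concentrated on the logarithmic scale, so that essentially one value of $t$ is used. The device resembles the bounded initial data for the heat equation that look different at different scales \cite{vazquez}.

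\begin{exe}\label{ex:study2}
In Ex.~\ref{ex:study}, use one copy of the SE for $R_\lambda$ for each gender, with separate exogenous parents, and conservative SEs for $Z$ and $X$. The model is unfalsifiable, and its PNS interval has length at most $2\varepsilon$ for all data. By choosing $\lambda$ and $\varepsilon$, we can place the interval for the actual study as close as we like to any point of the conservative one.
\end{exe}

\section{Counting the Exogenous Variables}\label{sec:cost}
Although every odds ratio can be enforced, the costs differ. Let $m_\lambda(\varepsilon)$ be the least number of exogenous parents, of arbitrary cardinalities, of an unfalsifiable SE that enforces $R_\lambda$ within $\varepsilon$.

\begin{thm}\label{th:cost}
For $\varepsilon\in(0,1/4)$,
\[
m_1(\varepsilon)=2\,,\qquad m_0(\varepsilon)=m_\infty(\varepsilon)=\lceil\log_2(1/\varepsilon)\rceil\,.
\]
For every other $\lambda$ there are $c,C>0$, depending only on $\lambda$, such that
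\[
c\,\varepsilon^{-1/6}\le m_\lambda(\varepsilon)\le\exp(C\varepsilon^{-1}\log\varepsilon^{-1})\,.
\]
\end{thm}

So exactly three members of Plackett's family can be enforced with logarithmically many exogenous variables: independence and the two bounds.

The optimal SE for $R_\infty$ is simple. A four-state variable $U_1$ proposes a mechanism $(Y_0,Y_1)$, and Boolean variables $U_2,\ldots,U_m$ vote on it. The proposal $(0,1)$ is accepted only if all votes are one, and $(1,0)$ only if all are zero. The other two proposals are always accepted, and a rejected proposal is replaced by $(0,0)$. Up to an error of $2^{-m}$, this SE makes the treatment monotone and lets the data choose the direction.

This matters for numerical tests of identifiability, such as that in \cite[Sect.~6]{cem}, which look for agreement among EM runs. For $m=60$, all points of $\mathcal{K}(T)$ give the same PNS to within $2^{-60}$, for every $T$. By Thm.~\ref{th:pair}, the PNS is nevertheless unidentifiable for almost every $T$.

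\section{Conclusions}\label{sec:conc}
We have studied what structural equations can say about counterfactuals when no data can contradict them. In Boolean models, exact identification leads to a single answer, which gives a characterisation of the independence assumption of \cite{galhotra}. That characterisation depends on both hypotheses. Other answers appear with a third state, and every PNS value within the conservative bounds appears once a small error is allowed.

Some questions remain open. Thm.~\ref{th:network} does not cover a single event over three or more worlds when the corresponding joint PMF is unidentifiable. The last two bounds of Thm.~\ref{th:cost} are far apart. Finally, we have not considered models with confounders.

\appendix
\section{Proofs}\label{sec:app}
We parametrise each $P(U)$ by all its probabilities but one, and call these coordinates the \emph{block} of $U$. Then $\Theta$ is a full-dimensional polytope in some $\mathbb{R}^N$. The probability of any event is a \emph{multi-affine} polynomial, that is, one of degree at most one in each block. The degree in a block is additive under multiplication. Hence, in any factorisation of a non-zero multi-affine polynomial, each block occurs in at most one factor. Evaluating at degenerate PMFs shows that if a Boolean response $Y_j$ depends on $U$, then the block of $U$ occurs in $P(Y_j=1)$.

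We use the following standard facts about complex algebraic varieties \cite{shafarevich}. The Zariski closure of a polynomial image of an irreducible variety is irreducible. For the image of an affine space, its dimension is the maximal rank of the Jacobian. A proper closed subset of an irreducible variety has smaller dimension. The zero set of an irreducible polynomial is irreducible, and every polynomial vanishing on it is a multiple of that polynomial.

\begin{lem}\label{lem:rank}
Let $M$ be unfalsifiable, and let $Q$ be the probability of an event, identifiable on a non-null subset of $\mathcal{T}$. If $Y$ is Boolean and has $k$ responses, then the Jacobian of $(F_Y,Q)$ with respect to $\theta_Y$ has rank at most $k$ at every point of $\mathbb{C}^N$.
\end{lem}
\begin{proof}
Suppose that one of its minors of order $k+1$ is a non-zero polynomial. Since $F$ maps $\Theta$ onto $\mathcal{T}$, Sard's theorem shows that the Jacobian of $F$ has a non-zero minor of order $\dim\mathcal{T}$. Let $O$ be the set of interior points of $\Theta$ where neither minor vanishes. It is dense in $\Theta$.

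At each point of $O$ there is a direction that moves only $\theta_Y$ and is annihilated by $dF_Y$, hence by $dF$, but not by $dQ$. So $(F,Q)$ is a submersion on $O$, and $Q$ is identifiable at no point of $F(O)$. The set $F(O)$ is dense in $\mathcal{T}$, because $F$ is continuous and onto. It is also semialgebraic. Its complement is therefore a semialgebraic set with empty interior, which is null. This contradicts the hypothesis.
\end{proof}

The next lemma is a polynomial version of the classical fact that a Boolean function cannot split both as a conjunction and as a disjunction over disjoint sets of variables.

\begin{lem}\label{lem:irreducible}
If $p$ is a non-constant multi-affine polynomial, then $p$ or $1-p$ is irreducible over $\mathbb{C}$.
\end{lem}
\begin{proof}
Suppose that $p=gh$ and $1-p=g'h'$, with four non-constant factors. Take a coordinate $t$ that occurs in $p$, and name the factors so that it occurs in $g$ and $g'$. Then it occurs in neither $h$ nor $h'$. Differentiating the identity $gh+g'h'=1$ gives
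\[
h\,\partial_tg=-h'\,\partial_tg'\neq0\,.
\]
The same identity shows that $h$ and $h'$ are coprime, so $h$ divides $\partial_tg'$. Every coordinate of $h$ thus occurs in $g'$, and hence not in $h'$. Two non-constant polynomials in disjoint sets of coordinates have a common complex zero. This contradicts $gh+g'h'=1$.
\end{proof}

\begin{prf}
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) are immediate. Assume (i). Number the responses $Y_1,\ldots,Y_k$ so that $j=1$ and $l=2$. Put $p_i:=P(Y_i=1)$ and $r:=P(Y_1=1,Y_2=1)$, and regard
\[
\Phi:=(p_1,\ldots,p_k,r)
\]
as a polynomial map of the complex variable $\theta_Y$. By Lem.~\ref{lem:rank}, its Jacobian has rank at most $k$ everywhere. We derive (ii) from this bound and unfalsifiability alone.

Negating $Y_1$ replaces $(p_1,r)$ by $(1-p_1,p_2-r)$. This preserves both the rank bound and unfalsifiability, and so does negating $Y_2$. By Lem.~\ref{lem:irreducible}, we may thus assume that $p_1$ and $p_2$ are irreducible.

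Let $\mathcal{V}\subseteq\mathbb{C}^{k+1}$ be the Zariski closure of the image of $\Phi$. It is irreducible and $\dim\mathcal{V}\le k$. Let $\mathcal{W}$ be the Zariski closure of $\Phi(\{p_1=0\})$. It is irreducible because $p_1$ is. The first coordinate vanishes on $\mathcal{W}$ but not on all of $\mathcal{V}$, so $\dim\mathcal{W}\le k-1$.

Every table with $p_1=0$ is attained by some exogenous PMFs, and for these $0\le r\le p_1=0$. Therefore $\mathcal{W}$ contains $\{0\}\times[0,1]^{k-1}\times\{0\}$, and with it the linear space $\{0\}\times\mathbb{C}^{k-1}\times\{0\}$. By irreducibility and dimension, $\mathcal{W}$ equals this space. It follows that $r$ vanishes at all the \emph{complex} zeros of $p_1$, so $p_1$ divides $r$. In the same way, $p_2$ divides $r$.

The irreducible polynomials $p_1$ and $p_2$ are not proportional, since $(p_1,p_2)=(1,0)$ is attained. Hence $p_1p_2$ divides $r$. Also $r\neq0$, since $(p_1,p_2)=(1,1)$ is attained. As $r$ is multi-affine, no block occurs in both $p_1$ and $p_2$. This gives (ii).\qed
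\end{prf}

\begin{prf}
Suppose that the query is identifiable on a non-null set and exposes $Y_j$ and $Y_l$. Let $Q$ be the probability of the event in the definition of exposure. It is identifiable on the same set. For each other endogenous variable, unfalsifiability provides exogenous PMFs that produce the deterministic table of the required mechanism, and hence produce that mechanism with probability one. Fix these PMFs. By Eq.~\eqref{eq:exposed},
\[
Q=c_0+c_1P(Y_j=1)+c_2P(Y_l=1)+c_3P(Y_j=1,Y_l=1)
\]
as a polynomial in $\theta_Y$. Lem.~\ref{lem:rank} holds at every point, including these. Since $c_3\neq0$, it gives the rank bound used in the proof of Thm.~\ref{th:pair}. So $Y_j$ and $Y_l$ depend on disjoint sets of exogenous variables.

Conversely, suppose that every exposed pair has this property, and fix $\theta\in\Theta$. Take a variable $Y$ with an endogenous parent, and fix arbitrary mechanisms for all the other endogenous variables. We claim that the value of the query does not change when the PMF of $(Y_j)_j$ is replaced by the product of its marginals.

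By acyclicity, in each world the state $j$ of the parents of $Y$ is now fixed. All variables in that world are therefore functions of the single response $Y_j$; they are constants if the world intervenes on $Y$. For a twin query, the indicator is a function of at most two responses. If it is affine in them, its expectation depends only on the marginals. Otherwise the two responses are exposed, and so they are already independent.

For a distributional query, let $J$ be the set of indices $j$ such that some listed variable is a non-constant function of $Y_j$. Such a variable determines $Y_j$, because $Y_j$ is Boolean. For distinct $j,l\in J$, the event $\{Y_j=Y_l=1\}$ can thus be expressed through the listed variables, and the pair is exposed. The responses indexed by $J$ then depend on pairwise disjoint sets of exogenous variables, so they are mutually independent. This proves the claim.

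The mechanisms of different endogenous variables are independent. Averaging the claim over the other mechanisms shows that it holds for any PMFs of those mechanisms. We can therefore make the replacement for one variable after another; a variable without endogenous parents has one response and needs none. At the end we have the independent-response model with tables $F(\theta)$, and the query has not changed.\qed
\end{prf}

\begin{prf}
Let $0$ and $1$ denote two joint states of the endogenous parents of $Y$, and let $a,b$ be two states of $Y$. Put $Y_0:=V$, where $V$ has the same states as $Y$. Define $Y_1$ by Tab.~\ref{tab:ternary}, with $c$ replaced by an exogenous variable $W$ that ranges over the states other than $a$ and $b$. Let every other response in the model equal an exogenous variable of its own.

Fix a strictly positive $T$. It determines directly all the exogenous PMFs except those of $A$, $B$ and $W$. Let $x\in(0,1)$, $q_a$ and $q_b$ be the values that it prescribes for $P(Y_0=a)$, $P(Y_1=a)$ and $P(Y_1=b)$. Write $\alpha:=P(A=1)$ and $\beta:=P(B=1)$. The constraints for $q_a$ and $q_b$ are equivalent to
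\begin{equation}\label{eq:alphabeta}
\alpha=q_a+(1-x)t\,,\qquad\beta=q_b+xt\,,\qquad t=\alpha\beta\,.
\end{equation}
Use the first two equations to define $\alpha(t)$ and $\beta(t)$. Since $\alpha(t)+\beta(t)-t=q_a+q_b$, the third becomes
\begin{equation}\label{eq:root}
(1-\alpha(t))(1-\beta(t))=1-q_a-q_b\,.
\end{equation}
The admissible values of $t$ form the interval $[0,t^*]$, where $t^*$ is the first value at which $\alpha(t)$ or $\beta(t)$ reaches one. On this interval the left-hand side decreases strictly from $1-q_a-q_b+q_aq_b$ to zero. As $T$ is positive, Eq.~\eqref{eq:root} has exactly one admissible solution, and that solution is positive. The remaining constraints hold if and only if $P(W=w)$ is the prescribed value of $P(Y_1=w)$ divided by $1-q_a-q_b$.

Thus $\mathcal{K}(T)$ is a single point for every positive $T$, and all queries are identifiable. The compact set $F(\Theta)$ contains all positive $T$, so it equals $\mathcal{T}$. Finally,
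\[
P(Y_0=a,Y_1=a)=x\alpha=xq_a+x(1-x)t>xq_a\,.
\]
For $x=q_a=q_b=1/3$, Eq.~\eqref{eq:root} reads $2t^2-6t+1=0$. Its admissible root $t=(3-\sqrt7)/2$ gives the value in Ex.~\ref{ex:ternary}.\qed
\end{prf}

\begin{prf}
We need two standard properties of a sum $Z$ of independent Boolean variables with standard deviation $\sigma>0$. First, its PMF is unimodal, by Newton's inequalities for its real-rooted generating polynomial. Second,
\begin{equation}\label{eq:atom}
\max_zP(Z=z)\le1/\sigma\,.
\end{equation}
This follows by Fourier inversion from $|\mathbb{E}e^{i\xi Z}|\le e^{-\sigma^2(1-\cos\xi)}\le e^{-2\sigma^2\xi^2/\pi^2}$ for $|\xi|\le\pi$.

\emph{Construction.} Let $\Lambda\ge1$ be a Lipschitz constant of $\psi$, and put
\[
\delta:=\frac{\varepsilon}{18\Lambda}\,,\quad L:=\frac{2}{\delta^2}\,,\quad H:=\delta^{-1/\delta}\,,\quad n:=\lceil(12LH)^2\rceil\,,\quad D:=\lceil2(n+1)H\rceil\,.
\]
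Take $m:=D+2n+1$ Boolean exogenous variables. This number obeys the stated bound. Let $Z:=U_1+\cdots+U_m-n$, and place thresholds at $z_1:=1/2$ and $z_2:=D+1/2$. For $\ell>0$, define the ramp
\[
\chi_\ell(d):=\min\left\{1,\max\left\{0,\frac{\log(d/\ell)}{\log H}\right\}\right\}\,,
\]
which equals zero for $d\le\ell$ and one for $d\ge\ell H$. For an integer $z$, write $d_i:=|z-z_i|$ and set
\[
\tau(z):=\chi_L(d_1)\,\bigl[1-\chi_L(d_2)+\chi_{n+1}(d_2)\bigr]\,.
\]
Both factors lie in $[0,1]$, since $\chi_{n+1}\le\chi_L$. The choice of $D$ gives
\begin{equation}\label{eq:local}
\tau(z)=\chi_L(d_1)\ \text{ if }d_1\le n+1\,,\qquad\tau(z)=1-\chi_L(d_2)\ \text{ if }d_2\le n+1\,.
\end{equation}
Let $\rho(z):=\psi(\tau(z))$ for $z_1<z<z_2$, and $\rho(z):=\tau(z)$ otherwise. We round $\rho$ to a Boolean sequence in the usual cumulative way: for $z\ge-n$,
\[
g(z):=\Bigl\lfloor\sum_{y=-n}^{z}\rho(y)\Bigr\rfloor-\Bigl\lfloor\sum_{y=-n}^{z-1}\rho(y)\Bigr\rfloor\in\{0,1\}\,.
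\]
Then $g(z)=\rho(z)$ whenever $\rho(z)\in\{0,1\}$. Moreover, the sum of $g-\rho$ over any interval of integers has absolute value below one. The SE is
\[
Y_0:=\mathbf{1}\{z_1<Z<z_2\}\,,\qquad Y_1:=g(Z)\,.
\]

\emph{Accuracy.} Fix any $\theta$, and let $\mu$ and $\sigma$ be the mean and the standard deviation of $Z$.

Suppose first that $\sigma<1/\delta$. By Chebyshev's inequality, $Z$ lies in the window $[\mu-L/2,\mu+L/2]$ with probability at least $1-\delta^2$. If the window contains no threshold, $Y_0$ is constant on it. If it contains one, $Y_1$ is constant on it by Eq.~\eqref{eq:local}. In both cases the interval in Eq.~\eqref{eq:tp} has length at most $\delta^2\le\varepsilon$. It contains both $\pi_{01}$ and $R_\psi(p,q)$, so Eq.~\eqref{eq:enforce} holds.

Now suppose that $\sigma\ge1/\delta$. Let $G$ be the set of integers within $\sigma/\delta$ of $\mu$ and at distance at least $\delta\sigma$ from both thresholds. By Chebyshev's inequality and Eq.~\eqref{eq:atom},
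\[
P(Z\notin G)\le\delta^2+2(2\delta\sigma+1)/\sigma\le7\delta<1\,.
\]
For two points of $G$, the distances from a given threshold differ by a factor of at most $1+2\delta^{-2}\le\delta^{-3}$. Each of the three ramps therefore varies by at most $3\delta$ on $G$, and $\tau$ varies by at most $9\delta$. Let $t_0$ be the value of $\tau$ at some point of $G$. Then
\begin{equation}\label{eq:concentration}
\mathbb{E}|\tau(Z)-t_0|\le16\delta\,.
\end{equation}
Next, write $P(Z=z)=\int_0^{1/\sigma}\mathbf{1}\{P(Z=z)>h\}\,\mathrm{d}h$. For each $h$, the integers at which the integrand is one form an interval, by unimodality. Hence, for every interval $I$,
\begin{equation}\label{eq:rounding}
\bigl|\mathbb{E}\bigl[(g(Z)-\rho(Z))\mathbf{1}\{Z\in I\}\bigr]\bigr|\le1/\sigma\le\delta\,.
\end{equation}
The event $Y_0=0$ corresponds to two intervals, and $Y_0=1$ to one. Eqs.~\eqref{eq:concentration} and \eqref{eq:rounding} thus give
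\[
|\pi_{01}-(1-p)t_0|\le18\delta\le\varepsilon\,,\qquad|\pi_{11}-p\,\psi(t_0)|\le(16\Lambda+1)\delta\le\varepsilon\,.
\]
Since $q=\pi_{01}+\pi_{11}$, both $(1-p)t_0$ and $q-p\,\psi(t_0)$ are within $\varepsilon$ of $\pi_{01}$. By Eq.~\eqref{eq:rule}, $R_\psi(p,q)$ is the value at which the non-decreasing function $(1-p)t$ meets the non-increasing function $q-p\,\psi(t)$. It therefore lies between their values at $t_0$, and Eq.~\eqref{eq:enforce} follows.

\emph{Unfalsifiability.} We use the Poincar\'e--Miranda theorem \cite{kulpa}: two continuous functions on a square have a common zero if the first is non-positive on the left side and non-negative on the right, and the second is non-positive on the bottom and non-negative on the top.

Fix $D$ of the exogenous variables to zero. For $(v,s)\in[0,1]^2$, give the value one probability $v$ for one of the remaining variables, $sv$ for $n$ of them, and $1-s(1-v)$ for the other $n$. Then $|Z-z_1|\le n+1$ surely. If $v=0$, then $Z\le0$ and $p=0$. If $v=1$, then $Z\ge1$ and $p=1$. If $s=0$, then $Z\in\{0,1\}$ and $q=0$.

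If $s=1$, then $Z+n$ is binomial with parameters $2n+1$ and $v$. We claim that $P(|Z-z_1|<LH)\le1/2$. For $v\in[1/4,3/4]$ the variance is at least $n/4$, and Eq.~\eqref{eq:atom} bounds this probability by $6LH/\sqrt n\le1/2$. For other $v$, the mean of $Z$ is at least $n/2$ away from $z_1$, while the variance is at most $n$ and $LH\le n/4$. Chebyshev's inequality then gives the bound $16/n\le1/2$. By Eq.~\eqref{eq:local}, it follows that $q\ge1/2$ when $s=1$.

The Poincar\'e--Miranda theorem, applied to $p-p^*$ and $q-q^*$, now attains every $(p^*,q^*)\in[0,1]\times[0,1/2]$. Finally, fix the $D$ variables to one instead. This translates $Z$ from $z_1$ to $z_2$. By Eq.~\eqref{eq:local}, the same four boundary conditions hold for $(1-p,1-q)$, so the other half of the square is attained too.\qed
\end{prf}

\begin{prf}
\emph{The case $\lambda=1$.} Two exogenous variables suffice by Ex.~\ref{ex:basic}. With one, the PNS ranges over $[0,1/2]$ at $p=q=1/2$, so the error is at least $1/4$.

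\emph{The cases $\lambda=\infty$ and $\lambda=0$.} Since $q-p=\pi_{01}-\pi_{10}$,
\[
\pi_{01}-R_\infty(p,q)=\min\{\pi_{01},\pi_{10}\}\,.
\]
An unfalsifiable SE with $m$ exogenous parents has joint states $\bm{u}$ and $\bm{u}'$ that produce the mechanisms $(0,1)$ and $(1,0)$. If each $U_i$ is uniform on $\{u_i,u_i'\}$, both have probability at least $2^{-m}$. So $\varepsilon\ge2^{-m}$.

For the voting SE of Sect.~\ref{sec:cost},
\[
\pi_{01}\pi_{10}=P(U_1=(0,1))\,P(U_1=(1,0))\prod_{i=2}^mP(U_i=1)P(U_i=0)\le4^{-m}\,,
\]
so the error is at most $2^{-m}$. Fixing all the votes to one gives every PMF on the mechanisms $(0,0),(0,1),(1,1)$, and hence every table with $q\ge p$. Fixing them to zero gives every table with $q\le p$. The SE is thus unfalsifiable. The case $\lambda=0$ follows by negating $Y_1$, because $R_0(p,q)-\pi_{01}=\min\{\pi_{00},\pi_{11}\}$.

\emph{The remaining cases.} The upper bound is Thm.~\ref{th:flexible}. For the lower bound, take an unfalsifiable SE with $m$ exogenous parents that enforces $R_\lambda$ within $\varepsilon$. All implied constants below depend only on $\lambda$. Put $r:=\pi_{11}$ and $\Phi:=(p,q,r)$. In these coordinates,
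\[
\Gamma:=\pi_{00}\pi_{11}-\lambda\pi_{01}\pi_{10}=r+(1-\lambda)r(r-p-q)-\lambda pq\,.
\]
By Eqs.~\eqref{eq:enforce} and \eqref{eq:odds}, $\Gamma\circ\Phi=O(\varepsilon)$ on $\Theta$.

Let $B$ be the symmetric bilinear form of the quadratic part of $\Gamma$. The Hessian of $\Gamma$ has determinant $-2\lambda(1-\lambda)\neq0$, so $B$ vanishes identically on no two-dimensional subspace of $\mathbb{R}^3$. By compactness, there is $\kappa>0$ such that every such subspace contains a unit vector $e$ with $|B(e,e)|\ge\kappa$. This has the following consequence.
\begin{quote}
$(\ast)$ Given at most three vectors, if $|B(y,y')|\le\gamma$ for all $y,y'$ among them, equal or not, then they lie within $O(\sqrt\gamma)$ of a common line through the origin.
\end{quote}
Indeed, let $S$ be the matrix with these columns and $\sigma_2$ its second singular value. The columns lie within $\sigma_2$ of a line. If $\sigma_2>0$, choose $e$ in the span of the first two left singular vectors. Then $e=S\xi$ with $|\xi|\le1/\sigma_2$, and so $\kappa\le3\gamma/\sigma_2^2$.

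Call a \emph{slice} a subset of $\Theta$ of one of two kinds, in which all PMFs not mentioned are held fixed. In a \emph{triangle}, one exogenous variable ranges over the PMFs on three of its states. In a \emph{square}, each of two variables ranges over the PMFs on two of its states. On a slice,
\[
\Phi=x+su+tv+st\,w\,,
\]
where $(s,t)$ ranges over the standard triangle or the unit square, the vectors $x,u,v,w$ are bounded by an absolute constant, and $w=0$ for a triangle. The polynomial $\Gamma\circ\Phi$ in $(s,t)$ has bounded degree and is $O(\varepsilon)$ on the standard triangle, so all its coefficients are $O(\varepsilon)$. Those of $s^2$, $t^2$, $s^2t^2$, $s^2t$, $st^2$ and $st$ are
\[
B(u,u)\,,\quad B(v,v)\,,\quad B(w,w)\,,\quad2B(u,w)\,,\quad2B(v,w)\,,\quad2B(u,v)+\nabla\Gamma(x)\cdot w\,.
\]
If $|w|\le\varepsilon^{1/3}$, then $(\ast)$ applies to $u,v,w$ with $\gamma=O(\varepsilon^{1/3})$. Otherwise, apply $(\ast)$ with $\gamma=O(\varepsilon)$ to $u,w$ and to $v,w$. This gives $|u\times w|,|v\times w|=O(\varepsilon^{1/2})$, so $u$ and $v$ are within $O(\varepsilon^{1/6})$ of the line spanned by $w$. In both cases the image of the slice lies within $\eta=O(\varepsilon^{1/6})$ of a line.

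The coordinate of $\Phi$ along this line is affine in $s$ and in $t$, and jointly so on a triangle. Its extrema on the slice are therefore attained at corners, and it takes all its values on the boundary of the slice, which is connected. We can thus \emph{move} from any point of a slice to a point of its boundary while changing $\Phi$, and hence $(p,q)$, by at most $2\eta$.

Start from a $\theta$ with $(p,q)=(1/2,1/4)$, and treat the exogenous variables in turn. As $(p,q)$ is affine in $P(U_i)$, Carath\'eodory's theorem reduces the support of $U_i$ to at most three states without changing $(p,q)$. At most one move then reduces it to at most two states. After this pass, as long as two variables are non-degenerate, a move in their square makes one of them degenerate.

After at most $2m$ moves in total, at most one variable is non-degenerate, and it is supported on two states. Then $(p,q)$ is a mixture of two deterministic tables, so it lies on a side or a diagonal of the unit square. These segments are more than $1/6$ away from $(1/2,1/4)$. Hence $4m\eta\ge1/6$, which gives $m\ge c\,\varepsilon^{-1/6}$.\qed
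\end{prf}

\begin{thebibliography}{99}
\bibitem{balke} A.~Balke and J.~Pearl. Counterfactual probabilities: computational methods, bounds and applications. In \emph{Proceedings of UAI}, 1994.
\bibitem{beckers} S.~Beckers. Causal counterfactuals reconsidered. arXiv:2512.12804, 2025.
\bibitem{bellot} A.~Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.
\bibitem{dawid} A.~P. Dawid. Causal inference without counterfactuals. \emph{Journal of the American Statistical Association}, 95:407--424, 2000.
\bibitem{delara} L.~De~Lara. Canonical representations of Markovian structural causal models: a framework for counterfactual reasoning. arXiv:2507.16370, 2025.
\bibitem{duarte} G.~Duarte, N.~Finkelstein, D.~Knox, J.~Mummolo, and I.~Shpitser. An automated approach to causal inference in discrete settings. \emph{Journal of the American Statistical Association}, 119, 2024.
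\bibitem{galhotra} S.~Galhotra and J.~Y. Halpern. Intervention and conditioning in causal Bayesian networks. arXiv:2405.14728, 2024.
\bibitem{kulpa} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104:545--550, 1997.
\bibitem{oberst} M.~Oberst and D.~Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. In \emph{Proceedings of ICML}, 2019.
\bibitem{pearl99} J.~Pearl. Probabilities of causation: three counterfactual interpretations and their identification. \emph{Synthese}, 121:93--149, 1999.
\bibitem{plackett} R.~L. Plackett. A class of bivariate distributions. \emph{Journal of the American Statistical Association}, 60:516--522, 1965.
\bibitem{shafarevich} I.~R. Shafarevich. \emph{Basic Algebraic Geometry 1}. Springer, third edition, 2013.
\bibitem{tian} J.~Tian and J.~Pearl. Probabilities of causation: bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence}, 28:287--313, 2000.
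\bibitem{vazquez} J.~L. V\'azquez and E.~Zuazua. Complexity of large time behaviour of evolution equations with bounded data. \emph{Chinese Annals of Mathematics, Series B}, 23:293--310, 2002.
\bibitem{cem} M.~Zaffalon, A.~Antonucci, and R.~Caba\~nas. Causal expectation-maximisation. arXiv:2011.02912, 2020.
\bibitem{journal} M.~Zaffalon, A.~Antonucci, R.~Caba\~nas, D.~Huber, and D.~Azzimonti. Efficient computation of counterfactual bounds. arXiv:2307.08304, 2023.
\bibitem{zhang} J.~Zhang, J.~Tian, and E.~Bareinboim. Partial counterfactual identification from observational and experimental data. In \emph{Proceedings of ICML}, 2022.
\end{thebibliography}
\end{document}
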